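\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\len}{len}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fp}{\mathfrak{p}}

\title{\LARGE \bf Plant-Independent Filters for Generic Linear Systems with\\ One Scheduling Signal: The Exact Number of Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

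\begin{document}
\maketitle

\begin{abstract}
Derivative-free data-driven control relies on a filter that is designed without knowledge of the plant and whose state determines the plant state. We ask whether such a filter still exists when the state and input matrices depend affinely on one measured scalar signal, while the output matrix is constant. For generic plants with $n$ states and $p\le n$ outputs, exact reconstruction requires precisely $k=2\lfloor n/p\rfloor-2$ derivatives of that signal. If $k$ bounded derivatives are available, a cascade of low-pass filters works for almost every plant. If there is no interval on which the signal has $k$ integrable derivatives, every finite-dimensional linear or smooth nonlinear filter fails for almost every plant, even if it is time-varying and tailored to the signal. Hence the filter can be derivative-free exactly when more than half of the state is measured, while single-output plants need $2n-2$ derivatives.
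\end{abstract}

\section{Introduction}
In discrete time, a window of past inputs and outputs serves as the state of an unknown linear plant. The continuous-time counterpart of this window consists of derivatives, which are rarely measured. Bosso, Borghesi, Iannelli, Notarstefano, and Teel \cite{bosso} avoid them with low-pass filters that originate in adaptive observer design \cite{kreisselmeier}. Their filter depends only on the dimensions of the plant. The plant state is a linear function of the filter state and of a known decaying signal, and this allows a controller to be computed from data. The construction is given for state feedback and for single-input single-output systems, and the two cases are nearly identical.

Later contributions treat multivariable plants and output regulation \cite{bosso2,gao,possieri}, optimal control \cite{li}, and the removal of redundant filter states \cite{chen}. All of them concern time-invariant plants. For linear parameter-varying (LPV) plants, data-based representations exist in discrete time \cite{verhoek}, whereas the continuous-time design of \cite{miller} uses the state and its derivative. Adaptive observers for time-varying systems assume known state and output matrices \cite{zhang}.

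A classical route for time-varying and bilinear plants is to eliminate the state through the observability matrix of \cite{silverman}; see \cite{williamson,toth}. Derivatives of the input and output can then be removed by integration by parts, as in the modulating function method \cite{shinbrot}. Both steps, however, differentiate the scheduling signal. To our knowledge, it has not been asked how many of these derivatives are unavoidable.

We answer this question for exact state reconstruction in generic plants with $n$ states, $p\le n$ outputs, a constant output matrix, and affine dependence on one scalar signal. The answer is
\begin{equation}\label{eq:k}
k=2\lfloor n/p\rfloor-2 .
\end{equation}
Theorem~\ref{thm:upper} provides a filter that uses $k$ derivatives of the scheduling signal and none of the input or output. Theorem~\ref{thm:lower} shows that, if finitely many integrals of the data determine the state for a set of plants of positive measure, then the scheduling signal has $k$ derivatives on some interval. The two scenarios of \cite{bosso} thus become opposite extremes, with $k=0$ for state measurements and $k=2n-2$ for a single output. The obstruction comes from not knowing the plant, since for a known plant it is enough to run a copy of its dynamics.

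When $p$ divides $n$, the sufficiency of \eqref{eq:k} is essentially the classical route. The lower bound and the construction for general $p$ are the main contributions. The inequality $2p>n$, which characterizes $k=0$, is the dual of the two-mode case of a sufficient condition in \cite{haimovich} for generic feedback triangularization of a known switched system.

Section~\ref{sec:problem} formulates the question. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two bounds. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists what remains open.

\emph{Notation:} The symbol $\col$ stacks matrices, $\row$ denotes the row space, and $\otimes$ between vectors is the Kronecker product. Intervals have positive length. On a compact interval, $W^{i,r}$ is the space of functions whose weak derivatives up to order $i$ belong to $L^r$. Functions that agree almost everywhere (a.e.) are identified. Statements about almost every plant refer to Lebesgue measure on the entries of its matrices.

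\section{Problem Statement and Preliminaries}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:plant}
\dot x=A(\rho)x+B(\rho)u,\qquad y=Cx,\qquad A(\rho)=A_0+\rho A_1,\quad B(\rho)=B_0+\rho B_1,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, $m\ge1$, and $1\le p\le n$. The plant $\theta\coloneqq(A_0,A_1,B_0,B_1,C)$ is unknown. The scalar signal $\rho$ and the input $u$ are measurable and bounded, and $(\rho,u,y)$ is recorded over $[0,T]$. The model includes switched systems with two modes, for which $\rho(t)\in\{0,1\}$. Throughout,
\[
j\coloneqq\lfloor n/p\rfloor-1,\qquad k=2j .
\]

To obtain a lower bound that does not depend on a filter structure, we use the following notion.

\begin{definition}\label{def:stat}
Fix $\rho$ and $r\in[1,\infty]$. A \emph{statistic} of dimension $N$ is a vector
\begin{equation}\label{eq:stat}
z=\int_0^T\big(L(t)y(t)+G(t)u(t)\big)\,\mathrm{d}t\in\R^N,
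\end{equation}
with kernels $L$, $G$ in $L^r$. It \emph{resolves} the plant $\theta$ if there are matrices $\Pi$, $\Pi_y$ such that $x(T)=\Pi z+\Pi_y y(T)$ for $x(0)=0$ and every bounded input.
\end{definition}

The final state of any linear time-varying filter with bounded coefficients and zero initial condition is a statistic. The kernels may depend on the whole signal $\rho$, and $\Pi$, $\Pi_y$ may depend on both $\rho$ and $\theta$. We want to know how regular $\rho$ must be for a single statistic to resolve almost every plant.

We first introduce some algebraic objects. Let
\[
\cR_i\coloneqq\R[\theta,\rho_0,\ldots,\rho_{i-1}],\qquad \cR_0=\R[\theta],
\]
where the entries of $\theta$ are indeterminates and $\rho_l$ stands for $\rho^{(l)}$. Polynomials are differentiated by the rules $\dot\theta=0$ and $\dot\rho_l=\rho_{l+1}$. For a row $S$ of polynomials, or of absolutely continuous functions of time, define $\cD S\coloneqq\dot S+SA(\rho)$. Along \eqref{eq:plant},
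\begin{equation}\label{eq:Sx}
\tfrac{\mathrm d}{\mathrm dt}(Sx)=(\cD S)x+SB(\rho)u .
\end{equation}
The blocks of the observability matrix \cite{silverman} are $O_l\coloneqq\cD^lC\in\cR_l^{p\times n}$. By induction,
\begin{equation}\label{eq:split}
O_l=O_l'+\rho_{l-1}CA_1,\qquad O_l'\in\cR_{l-1}^{p\times n},\qquad l\ge1 .
\end{equation}
Our filter will recover the state at the points $(\theta,\rho_0,\ldots,\rho_{j-1})$ where
\begin{equation}\label{eq:rank}
\rank\col\big(O_0,\ldots,O_j,\ \mu O_{j+1}'+\nu CA_1\big)=n\qquad\text{for all }(\mu,\nu)\in\C^2\setminus\{0\}.
\end{equation}

The algebraic genericity claims below are checked on one family of test plants. Let $i\ge1$ satisfy $ip\le n$. Partition $I_n=\col(J_1,\ldots,J_i,J_*)$, where $J_1,\ldots,J_i$ have $p$ rows each. Given $V_0,V_1\in\R^{p\times(n-ip)}$, set
\[
C=J_1,\qquad J_lA_0=J_{l+1}\ \ (l<i),\qquad J_iA_0=V_0J_*,\qquad J_1A_1=V_1J_*,
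\]
and let all other rows of $A_0$ and $A_1$ vanish. Then
\begin{equation}\label{eq:test}
O_0=J_1,\qquad O_l=J_{l+1}+\rho_{l-1}V_1J_*\ \ (1\le l<i),\qquad O_i=(V_0+\rho_{i-1}V_1)J_* .
\end{equation}

\begin{lemma}\label{lem:delta}
There is a polynomial $\delta_0\in\cR_j$ with the following properties.
\begin{enumerate}
\item At a real point, $\delta_0\ne0$ if and only if \eqref{eq:rank} holds.
\item At a point with coordinates in an algebraically closed field $\K\supset\R$, $\delta_0\ne0$ implies \eqref{eq:rank} with $\K$ in place of $\C$.
\item For all real $\rho_0,\ldots,\rho_{j-1}$, we have $\delta_0\neq0$ for almost every plant.
\end{enumerate}
\end{lemma}

\begin{proof}
The complex points where \eqref{eq:rank} fails form the projection, along the projective line, of the common zero set of the $n\times n$ minors. This projection is algebraic and invariant under conjugation, so it is the common zero set of finitely many real polynomials. Let $\delta_0$ be the sum of their squares. This gives 1).

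By the Nullstellensatz, powers of $\delta_0\mu$ and $\delta_0\nu$ belong to the ideal of the minors, which gives 2).

For 3), use \eqref{eq:test} with $i=j+1$. Since $q\coloneqq n-ip<p$, we can take $V_0=\col(I_q,0)$ and $V_1=\col(0_{1\times q},I_q,0)$. Then $\mu V_0+\nu V_1$ is injective for all $(\mu,\nu)\ne0$, and \eqref{eq:rank} holds. Thus $\delta_0$ is a nonzero polynomial in $\theta$.
\end{proof}

\section{State Reconstruction with $k$ Derivatives}\label{sec:upper}
In this section, $\rho\in W^{k,\infty}$. Algorithm~\ref{alg:filter} repeatedly applies the first-order filter of \cite{bosso} to the data multiplied by monomials in $\rho,\ldots,\rho^{(k)}$. As in \cite{bosso}, an auxiliary signal $\chi$ accounts for the unknown initial state.

\begin{algorithm}[t]
\caption{Filtering of Scheduled Input-Output Data}\label{alg:filter}
\begin{algorithmic}
\State \emph{Dataset:} $w\coloneqq\col(y,u)$ and $\rho,\ldots,\rho^{(k)}$ over $[0,T]$.
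\State \emph{Tuning:} $\lambda>0$, degree $d$, depth $h$.
\State \emph{Multipliers:} let $\phi$ collect all monomials of degree at most $d$ in $\rho,\ldots,\rho^{(k)}$, including $1$.
\State \emph{Filter:} $\zeta=\col(\zeta_1,\ldots,\zeta_h)$, with $\zeta(0)=0$ and
\[
\dot\zeta_1=-\lambda\zeta_1+\phi\otimes w,\qquad \dot\zeta_{l+1}=-\lambda\zeta_{l+1}+\phi\otimes\zeta_l .
\]
\State \emph{Auxiliary dynamics:} $\chi=\col(\chi_1,\ldots,\chi_h)$, with $\chi_1(t)=e^{-\lambda t}$ and
\[
\dot\chi_{l+1}=-\lambda\chi_{l+1}+\phi\otimes\chi_l,\qquad \chi_{l+1}(0)=0 .
\]
\end{algorithmic}
\end{algorithm}

\subsection{Signals Available from the Filter}
Call a row $S\in\cR_{k+1}^{1\times n}$ \emph{available} if, for some $d$ and $h$, the signal $Sx$ equals a linear combination of the entries of $\phi\otimes w$, $\phi\otimes\zeta$, and $\phi\otimes\chi$, for all plants, all $\rho$, and all trajectories. The coefficients of the first two vectors must be polynomials in $\theta$. Those of the third must be linear in $x(0)$ and polynomial in $\theta,\rho(0),\ldots,\rho^{(k-1)}(0)$.

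Increasing $d$ or $h$ only adds entries to these vectors. Hence the available rows form an $\cR_{k+1}$-module $\cM$, which contains the rows of $C$. Let $\cD_\lambda\coloneqq\cD+\lambda$, and define
\[
\cM_i\coloneqq\cM+\sum_{l=1}^{i}\cR_{k+1-l}^{1\times p}\,O_l,\qquad -1\le i\le j,
\]
so that $\cM_{-1}=\cM_0=\cM$. Since $k+1-j=j+1$, each $\cM_i$ is an $\cR_{j+1}$-module.

\begin{lemma}\label{lem:integrate}
Let $S\in\cR_k^{1\times n}$.
\begin{enumerate}
\item If $\cD_\lambda S\in\cM$, then $S\in\cM$, and $Sx$ is a combination of the entries of $\zeta$ and $\chi$ alone.
\item If $\cD_\lambda S\in\cM_i$ with $0\le i\le j$, then $S\in\cM_{i-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The signal $Sx$ is Lipschitz. By \eqref{eq:Sx}, $(\frac{\mathrm d}{\mathrm dt}+\lambda)(Sx)$ is a combination of $\phi\otimes w$, $\phi\otimes\zeta$, and $\phi\otimes\chi$ for large $d$ and $h$. Solving this scalar equation expresses $Sx$ through the signals $\zeta$ and $\chi$ of depth $h+1$. The initial condition contributes $(Sx)(0)\chi_1$.

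2) For $l\ge1$ and $\kappa\in\cR_{k+1-l}^{1\times p}$, we have
\[
\kappa O_l=\cD_\lambda(\kappa O_{l-1})-(\dot\kappa+\lambda\kappa)O_{l-1},\qquad \dot\kappa+\lambda\kappa\in\cR_{k+1-(l-1)}^{1\times p}.
\]
Applying this identity for $l=i,\ldots,1$ gives $\cD_\lambda(S-S')\in\cM$, where $S'=\sum_{l=0}^{i-1}\kappa_lO_l$ and $\kappa_l\in\cR_{k-l}^{1\times p}$. The row $S'$ belongs to $\cR_k^{1\times n}\cap\cM_{i-1}$, and $S-S'\in\cM$ by 1).
\end{proof}

\subsection{Reconstruction of the State}
If $p$ divides $n$, the matrix $\col(O_0,\ldots,O_j)$ is square, and Cramer's rule shows that $\cM_j$ contains the rows of a nonzero multiple of $I_n$. Otherwise this matrix has too few rows. The next lemma recovers the missing directions without a further derivative.

We use a standard consequence of the theory of Hilbert polynomials and of the additivity of multiplicities \cite{eisenbud}. Let $\cR$ be a real polynomial ring in finitely many variables, $\fp$ a prime ideal, and $E$ a quotient of a free module of finite rank such that the localization $E_\fp$ has finite length. Consider the elements of $E$ that are annihilated by a power of $\fp$ and have a representative of degree at most $s$. As $s\to\infty$, they form a real vector space of dimension
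\begin{equation}\label{eq:hilbert}
\big(c_\fp\len E_\fp+o(1)\big)\,s^{\dim\cR/\fp},
\end{equation}
where $c_\fp>0$ does not depend on $E$.

\begin{lemma}\label{lem:length}
For some integer $a\ge1$, the rows of $\delta_0^aI_n$ belong to $\cM_j$.
\end{lemma}

\begin{proof}
Write $\cR=\cR_j$. The $\cR$-module $\cN\coloneqq\cM_j\cap\cR^{1\times n}$ contains the rows of $O_0,\ldots,O_j$. We must show that a power of $\delta_0$ annihilates $E\coloneqq\cR^{1\times n}/\cN$. It suffices to prove that $\delta_0$ belongs to every minimal prime $\fp$ of the support of $E$.

For $S\in\cR^{1\times n}$, write $\cD_\lambda S=D_0S+\rho_jD_1S$, with $D_0S,D_1S\in\cR^{1\times n}$. The maps $D_0$, $D_1$ raise the total degree by at most two. They satisfy
\begin{equation}\label{eq:leibniz}
D_b(fS)=fD_bS+(\partial_bf)S,\qquad f\in\cR,\quad b=0,1,
\end{equation}
where the derivations $\partial_b$ are defined by $\dot f=\partial_0f+\rho_j\partial_1f$. Let
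\[
\cN'\coloneqq\{S\in\cR^{1\times n}: D_0S\in\cN,\ D_1S\in\cN\}.
\]
Lemma~\ref{lem:integrate} gives $\cN'\subset\cN$, so $\cN'$ is a submodule by \eqref{eq:leibniz}. The pair $(D_0,D_1)$ induces an injective $\R$-linear map
\[
D:E'\coloneqq\cR^{1\times n}/\cN'\longrightarrow E\oplus E .
\]
Its restriction to $H\coloneqq\cN/\cN'$ is $\cR$-linear, again by \eqref{eq:leibniz}. As $E_\fp$ has finite length, so do $H_\fp$ and $E'_\fp$, and $\len E'_\fp=\len E_\fp+\len H_\fp$.

Suppose that $\fp^lS\subset\cN'$ and $f\in\fp^{l+1}$. Then $\partial_bf\in\fp^l$, and \eqref{eq:leibniz} gives $fD_bS\in\cN$. Thus $D$ preserves the property of being annihilated by a power of $\fp$. Injectivity, the degree bound, and \eqref{eq:hilbert} yield $\len E'_\fp\le2\len E_\fp$, that is,
\begin{equation}\label{eq:len}
\len H_\fp\le\len E_\fp .
\end{equation}

Assume that $\delta_0\notin\fp$, and let $\K$ be the algebraic closure of the residue field of $\fp$. By \eqref{eq:split}, $D$ sends the classes of the rows of $O_j$, which lie in $H$, to those of $(O'_{j+1},CA_1)$. The rows of $O_0,\ldots,O_j$ vanish in $E$. Hence, by Lemma~\ref{lem:delta},
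\begin{equation}\label{eq:pencil}
\mu D_0+\nu D_1:H\otimes_\cR\K\longrightarrow E\otimes_\cR\K
\end{equation}
is onto for all $(\mu,\nu)\in\K^2\setminus\{0\}$. By Nakayama's lemma, the target is nonzero and $D_1:H_\fp\to E_\fp$ is onto. By \eqref{eq:len}, the latter map is an isomorphism. Therefore \eqref{eq:pencil} is a square pencil of positive size. Its determinant vanishes at some $(\mu,\nu)\ne0$, a contradiction.
\end{proof}

We can now state the guarantee for Algorithm~\ref{alg:filter}.

\begin{theorem}\label{thm:upper}
For all $n$, $m$, $p$, and $\lambda>0$, there exist $d$, $h$, a positive power $\delta$ of $\delta_0$, and a polynomial matrix $\Pi(\theta)$ with the following property. For every plant \eqref{eq:plant}, every $\rho\in W^{k,\infty}$, and every trajectory, Algorithm~\ref{alg:filter} satisfies
\begin{equation}\label{eq:main}
\delta\big(\theta,\rho(t),\ldots,\rho^{(j-1)}(t)\big)\,x(t)=\Pi(\theta)\zeta(t)+\Pi_\chi\chi(t),\qquad t\in[0,T],
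\end{equation}
where $\Pi_\chi$ is constant in time, independent of $u$, and linear in $x(0)$. The factor $\delta$ is nonzero exactly when \eqref{eq:rank} holds. In particular, for every $\rho\in W^{k,\infty}$, the statistic $\zeta(T)$ resolves almost every plant.
\end{theorem}

\begin{proof}
The matrix $\cD_\lambda(\delta_0^{b+1}I_n)$ equals $\delta_0^b$ times a matrix over $\cR_{j+1}$. By Lemma~\ref{lem:integrate}, if the rows of $\delta_0^bI_n$ lie in $\cM_i$, then those of $\delta_0^{b+1}I_n$ lie in $\cM_{i-1}$. Starting from Lemma~\ref{lem:length}, we find that the rows of $\delta_0^{a+j}I_n$ are available. Part 1) of Lemma~\ref{lem:integrate} then gives \eqref{eq:main} with $\delta=\delta_0^{a+j+1}$. The remaining claims follow from Lemma~\ref{lem:delta}.
\end{proof}

\begin{remark}
If $p>n/2$, then $k=0$, the signal $\rho$ need only be bounded and measurable, and $\delta$ depends on $\theta$ alone. For $\delta\neq0$, \eqref{eq:main} expresses $y$ as a constant linear function of $(\zeta,\chi)$. Substituting it in the filter gives a non-minimal realization whose state and state derivative are known, as in \cite{bosso}. Moreover, any bounded, exponentially stabilizing scheduled gain can be implemented as $u=K(\rho)\Pi\zeta/\delta$. Indeed, the filter is a cascade of stable stages with bounded couplings, so $\chi$, and with it $x-\Pi\zeta/\delta$, decays exponentially.
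\end{remark}

\section{Impossibility with Fewer Derivatives}\label{sec:lower}
We now assume $n\ge2p$, so that $j\ge1$. Fix $\rho\in L^\infty$ and a statistic \eqref{eq:stat}, and let $\cP$ be the set of plants that it resolves. This set is measurable, being the projection of a closed set of triples $(\theta,\Pi,\Pi_y)$. We write $W^i$ for $W^{i,r}$. For $i\ge1$, this space is closed under products and under reciprocals of functions without zeros.

\subsection{From a Statistic to a Chain of Rows}
The first step compares plants whose matrices $A_0$ differ by multiples of the identity. It adapts the construction of singular chains for matrix pencils \cite[Ch.~XII]{gantmacher}.

\begin{lemma}\label{lem:chain}
For almost every $\theta\in\cP$, there is $\tau<T$ with the following property. Every interval in $(\tau,T)$ has a subinterval on which there are rows $\alpha,\xi_0,\xi_1,\ldots\in W^1$ satisfying
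\begin{equation}\label{eq:chain}
\xi_0=\alpha C,\qquad \cD\xi_l-\xi_{l+1}\in\row C\quad\text{a.e., for all }l\ge0 .
\end{equation}
Moreover, $\alpha$ has no zeros and is a constant linear combination of the $N$ rows of $L$.
\end{lemma}

\begin{proof}
Let $\theta\in\cP$ and choose a row $v\notin\row C$. Set $\pi=v\Pi$, and let $S\in W^1$ solve $\cD S=\pi LC$ with $S(T)=v-v\Pi_yC\ne0$. For $x(0)=0$, Definition~\ref{def:stat} and \eqref{eq:Sx} give
\[
\int_0^T(\pi Ly+\pi Gu)\,\mathrm dt=S(T)x(T)=\int_0^T(\pi Ly+SB(\rho)u)\,\mathrm dt .
\]
Since $u$ is arbitrary, $SB(\rho)=\pi G$ a.e.

Two further properties hold for almost every $\theta\in\cP$. First, by Fubini's theorem, there are infinitely many $c\in\R$ for which replacing $A_0$ by $A_0-cI_n$ gives a plant in $\cP$. Second, if $\Phi$ is the fundamental matrix of $A(\rho)$ with $\Phi(0)=I_n$, no nonzero constant row annihilates $\Phi^{-1}B(\rho)$ a.e.\ on an interval. To see this, note that the Gramian determinant over an interval with rational endpoints is analytic in $\theta$, and is nonzero for a controllable time-invariant plant.

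Fix such a $\theta$, and let $\cD$ refer to it. The shifted plants provide rows $S_c$ and constant rows $\pi_c\in\R^{1\times N}$ with
\begin{equation}\label{eq:Sc}
\cD S_c=cS_c+\pi_cLC,\qquad S_cB(\rho)=\pi_cG,\qquad S_c(T)\ne0 .
\end{equation}
Any $nN+1$ of the vectors $(\pi_c,c\pi_c,\ldots,c^{n-1}\pi_c)$ are linearly dependent. After multiplying the pairs $(S_c,\pi_c)$ by nonzero constants, we obtain a nonempty finite set of values $c$ such that $\sum_cc^i\pi_c=0$ for $0\le i<n$.

We claim that $\sum_cS_c=0$. Let $Y_i=\sum_cc^iS_c$. By \eqref{eq:Sc}, $\cD Y_i=Y_{i+1}$ and $Y_iB(\rho)=0$ for $i<n$. Thus $\omega\coloneqq Y_0\Phi$ is of class $C^n$, with $\omega^{(i)}=Y_i\Phi$, and
\[
\omega^{(i)}\Phi^{-1}B(\rho)=0\quad\text{a.e.},\qquad 0\le i<n .
\]
Suppose that $\omega\not\equiv0$. Let $b\le n$ be the largest integer such that $\omega,\ldots,\omega^{(b-1)}$ are independent at some time. Near that time, $\omega^{(b)}$ is a combination of these rows with continuous coefficients, so their span is constant. This contradicts the second property and proves the claim.

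Define the polynomials in $s$
\[
\hat S(s)=\sum_cS_c\prod_{c'\ne c}(s-c'),\qquad \hat\pi(s)=\sum_c\pi_c\prod_{c'\ne c}(s-c').
\]
From \eqref{eq:Sc} and $\sum_cS_c=0$,
\begin{equation}\label{eq:poly}
\cD\hat S(s)-s\hat S(s)=\hat\pi(s)LC .
\end{equation}
At $s=c$, the row $\hat S(s)$ is a nonzero multiple of $S_c$. Hence $\hat S$ is a nonzero polynomial at every time in some interval $(\tau,T]$. Given an interval in $(\tau,T)$, let $\xi_0$ be the highest coefficient of $\hat S$ that does not vanish identically on it, and pass to a subinterval where $\xi_0$ has no zeros. Let $\xi_1,\xi_2,\ldots$ be the lower coefficients in decreasing order of degree, followed by zeros. Comparing coefficients in \eqref{eq:poly} gives \eqref{eq:chain}, where $-\alpha$ is a coefficient of $\hat\pi(s)L$. Finally, $\alpha\in W^1$ because $C$ has full row rank for almost every plant.
\end{proof}

\subsection{Regularity of the Scheduling Signal}
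For $1\le i\le j+1$, let $\Delta_i\in\cR_{i-1}$ be the determinant of the first $ip$ columns of $\col(O_0,\ldots,O_{i-1})$. Given real numbers $\rho_0,\ldots,\rho_{i-2}$, consider two conditions on a tuple of $N+1$ plants:
\begin{itemize}
\item[] (G1) $\Delta_i\ne0$ for each plant.
\item[] (G2) If $i\le j$, the $N+1$ polynomials $X\mapsto\Delta_{i+1}(\theta,\rho_0,\ldots,\rho_{i-2},X)$ have degree $p$ and are pairwise coprime.
\end{itemize}
These conditions require finitely many polynomials in the tuple, including leading coefficients and resultants, to be nonzero. For $i\le j$, the choice $V_1=[I_p\ \ 0]$, $V_0=-cV_1$ in \eqref{eq:test} gives $\Delta_i=1$ and $\Delta_{i+1}=(X-c)^p$, with $c$ arbitrary. This also shows that $\Delta_{j+1}$ can be made nonzero. Hence both conditions hold for almost every tuple.

Call a tuple \emph{typical} if, for every $i$, it satisfies (G1) and (G2) with $\rho_l=\rho^{(l)}(t)$ at every rational $t$ near which $\rho$ is of class $C^{i-2}$. For $i=1$, the conditions do not involve $\rho$ and are always imposed. There are countably many conditions, so almost every tuple is typical.

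\begin{lemma}\label{lem:boot}
Suppose that the plants of a typical tuple have rows as in Lemma~\ref{lem:chain} on a common interval. Then $\rho\in W^{k}$ on a subinterval.
\end{lemma}

\begin{proof}
For each plant, let $Q_0=I_n$. Where $\Delta_i\ne0$, let $Q_i$ be the $n\times(n-ip)$ matrix whose columns span the kernel of $\col(O_0,\ldots,O_{i-1})$ and whose last $n-ip$ rows form the identity. It is a rational function of $\rho,\ldots,\rho^{(i-2)}$. We prove by induction on $i=0,\ldots,j$ that, on some subinterval and for all $N+1$ plants,
\begin{equation}\label{eq:ind}
\rho\in W^{2i},\qquad\alpha\in W^{i+1},\qquad\xi_lQ_i\in W^{i+1}\ \ (l\ge0),\qquad\xi_iQ_i=\alpha O_iQ_i .
\end{equation}
The case $i=0$ holds by hypothesis. Assume \eqref{eq:ind} for $i-1$, where $1\le i\le j$. Then $\rho,\ldots,\rho^{(i-2)}\in W^i$. Shrink the interval around a rational time so that (G1) and (G2) hold throughout for the index $i$. Put $\eta\coloneqq\rho^{(i-1)}$.

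\emph{Step 1: two identities.} The columns of $Q_i$ lie in the image of $Q_{i-1}$, so $Q_i=Q_{i-1}R$, where $R\in W^i$ consists of the last rows of $Q_i$. In particular, $\xi_lQ_i\in W^i$ for all $l$.

Let $Q_i^*\coloneqq\dot Q_i-A(\rho)Q_i$. Differentiating $O_lQ_i=0$ gives $O_lQ_i^*=-O_{l+1}Q_i$ for $l<i$. The right-hand side vanishes for $l<i-1$. Hence $Q_i^*=Q_{i-1}R^*$, where $R^*$ consists of the last rows of $Q_i^*$ and is affine in $\eta$ with coefficients in $W^i$. From \eqref{eq:chain} and $CQ_i=0$,
\begin{equation}\label{eq:diff}
\tfrac{\mathrm d}{\mathrm dt}(\xi_lQ_i)=\xi_{l+1}Q_i+(\xi_lQ_{i-1})R^* .
\end{equation}
The induction hypothesis gives $\xi_{i-1}Q_i=\alpha O_{i-1}Q_i=0$. Thus \eqref{eq:diff} with $l=i-1$ yields
\[
\xi_iQ_i=-\alpha O_{i-1}Q_i^*=\alpha O_iQ_i ,
\]
which is the last claim in \eqref{eq:ind}. Let $e$ consist of the first $p$ entries of $\xi_iQ_i$. By \eqref{eq:split},
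\begin{equation}\label{eq:e}
e=\alpha P(\eta),\qquad P(X)\coloneqq P_0+XP_1,
\end{equation}
where $P_0$ and $P_1$ are the first $p$ columns of $O_i'Q_i$ and $CA_1Q_i$. They are rational in $\rho,\ldots,\rho^{(i-2)}$. The matrix $P(X)$ is a Schur complement, with determinant $\Delta_{i+1}/\Delta_i$ evaluated at $\rho_{i-1}=X$. By (G2), $P_1$ is invertible.

\emph{Step 2: one more derivative.} In the identity $\eta\,\alpha P_1=e-\alpha P_0$, the right-hand side and $\alpha P_1$ belong to $W^i$, and $\alpha P_1$ has no zeros. Therefore $\eta\in W^i$. It follows that $P_0,P_1\in W^{i+1}$ and $R^*\in W^i$. By \eqref{eq:diff}, $\xi_lQ_i\in W^{i+1}$ for all $l$, and so $e\in W^{i+1}$.

Now $\rho$ is of class $C^{i-1}$. Using (G1) for the index $i+1$, shrink the interval so that $P(\eta)$ is invertible for every plant. Then $e$ has no zeros.

\emph{Step 3: a second derivative.} Label the plants by $b=0,\ldots,N$. The $N+1$ functions $\alpha_b$ lie in the span of the $N$ rows of $L$. Hence $\sum_b\gamma_b\alpha_b=0$ for constants $\gamma_b$ that are not all zero. By \eqref{eq:e}, the rational function of $X$
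\[
f(t,X)\coloneqq\sum_{b=0}^N\gamma_b\,e_b(t)\,P^{[b]}(t,X)^{-1},
\]
where $P^{[b]}$ is the pencil of plant $b$, vanishes at $X=\eta(t)$. For each $t$, every term with $\gamma_b\ne0$ is nonzero and strictly proper, so it has a pole. By (G2), different terms have no common pole. Therefore $f(t,\cdot)\not\equiv0$.

Multiply $f$ by $\prod_b\det P^{[b]}$ and select a suitable entry. On a subinterval, this gives a polynomial $g(t,X)$ in $X$, with coefficients in $W^{i+1}$, such that $g(t,\cdot)\not\equiv0$ and $g(t,\eta(t))=0$. As long as $\partial_Xg(t,\eta(t))$ vanishes identically, replace $g$ by $\partial_Xg$. This process stops, because a nonzero polynomial has no root of infinite multiplicity. On a further subinterval, $\partial_Xg(t,\eta(t))\ne0$. Since $\eta$ is absolutely continuous,
\[
\dot\eta=-\frac{\partial_tg(t,\eta)}{\partial_Xg(t,\eta)}\in W^i .
\]
Thus $\eta\in W^{i+1}$, that is, $\rho\in W^{2i}$. Finally, $\alpha=eP(\eta)^{-1}\in W^{i+1}$. This proves \eqref{eq:ind}, and the case $i=j$ gives the claim.
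\end{proof}

The two lemmas combine into the converse of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $n\ge2p$, $\rho\in L^\infty$, and $r\in[1,\infty]$. Suppose that a statistic of any finite dimension, with kernels in $L^r$, resolves a set of plants \eqref{eq:plant} of positive measure. Then there is $\tau<T$ such that every interval in $(\tau,T)$ has a subinterval on which $\rho\in W^{k,r}$.

In particular, if $\rho\in C^{k-1}$ and $\rho^{(k-1)}$ is nowhere differentiable, every statistic resolves only a null set of plants.
\end{theorem}

\begin{proof}
The set $\cP^{N+1}$ has positive measure, so it contains a typical tuple whose plants all satisfy Lemma~\ref{lem:chain}. Let $\tau$ be the largest of the corresponding times. Given an interval in $(\tau,T)$, apply Lemma~\ref{lem:chain} to each plant in turn, on nested subintervals, and then apply Lemma~\ref{lem:boot}. The last claim holds because a function in $W^{1,r}$ is differentiable a.e.
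\end{proof}

\begin{remark}
Smooth nonlinear filters are covered as well. Let $\dot\zeta=f(t,\zeta,y,u)$ have a fixed initial state and a solution on $[0,T]$ for zero data. Assume that $f$ is measurable in $t$ and continuously differentiable in the other variables, with $f$ and its Jacobian bounded on bounded sets. Suppose that $x(T)=\psi_\theta(\zeta(T),y(T))$ whenever $x(0)=0$, with $\psi_\theta$ differentiable. Replace $u$ by $\varepsilon u$ and differentiate at $\varepsilon=0$. The linearized filter does not depend on $\theta$, and its final state is a statistic that resolves $\theta$.
\end{remark}

Theorem~\ref{thm:lower} also constrains filters that are only used with smooth or piecewise constant signals. For these, it rules out a uniform bound on the amplification of measurement noise.

\begin{corollary}\label{cor:gain}
Let $n\ge2p$. Let $\mathcal S$ be either the set of smooth signals with $C^{k-1}$ norm at most one, or the set of $\{0,1\}$-valued signals with finitely many switches. Assign to each $\rho\in\mathcal S$ a statistic of the same dimension $N$, with kernels of $L^2$ norm at most one. Then the plants that are resolved for all $\rho\in\mathcal S$, with $\Pi$ and $\Pi_y$ bounded uniformly in $\rho$, form a null set.
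\end{corollary}

\begin{proof}
In the first case, let $\rho_*$ have $C^{k-1}$ norm less than one and a nowhere differentiable derivative of order $k-1$. In the second, let $\rho_*$ be the indicator of a set that, like its complement, meets every interval in positive measure. In both cases, $\rho_*$ is of class $W^{k,2}$ on no interval, and it is the $L^1$ limit of a bounded sequence in $\mathcal S$.

Along a subsequence, the kernels converge weakly in $L^2$. For a plant as in the statement, pass to a further subsequence along which $\Pi$ and $\Pi_y$ converge. For each input, the states and outputs converge uniformly, so the identity in Definition~\ref{def:stat} passes to the limit. The limit statistic, which does not depend on the plant, therefore resolves this plant for $\rho_*$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Three States and Two Outputs}
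Here $k=0$. Write $x=\col(y,v)$, with $v$ scalar, and
\[
\dot y=(b_0+\rho b_1)v+\cdots,\qquad \dot v=(a_0+\rho a_1)v+\cdots,
\]
where the dots denote constant combinations of $y$, $\rho y$, $u$, and $\rho u$. Condition \eqref{eq:rank} says that $b_0,b_1\in\R^2$ are independent. Choose a row $\kappa$ with $\kappa b_0=a_0+\lambda$ and $\kappa b_1=a_1$. Then $\sigma=v-\kappa y$ satisfies $\dot\sigma=-\lambda\sigma+\cdots$. Thus $v$ is a combination of $y$, $\zeta_1$, and $\chi_1$, however fast $\rho$ varies.

\subsection{Two States and One Output}
Here $k=2$. Consider
\[
\dot y=(\rho-a)v,\qquad \dot v=cv+u,
\]
with $a$ and $c$ unknown. Let $\kappa=2\dot\rho+(c+\lambda)(\rho-a)$ and $\sigma=(\rho-a)^2v-\kappa y$. A direct computation gives
\[
\dot\sigma=-\lambda\sigma+(\rho-a)^2u-\big(2\ddot\rho+(c+\lambda)\dot\rho+\lambda\kappa\big)y .
\]
The forcing term is a constant combination of finitely many known signals, one of which is $\ddot\rho\,y$.

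This example shows where the two derivatives come from. If $c$ were known, $v$ would be a known filter of $u$. If only $a$ were known, the variable $v-(c+\lambda)y/(\rho-a)$ would serve away from $\rho=a$ and would require only $\dot\rho$. When $a$ is unknown, this choice fails, because the functions $1/(\rho-a)$ span an infinite-dimensional space for nonconstant continuous $\rho$. Step~3 in the proof of Lemma~\ref{lem:boot} exploits the same fact.

\section{Conclusion}\label{sec:conclusion}
For generic plants with a constant output matrix and affine dependence on one measured signal, exact state reconstruction by a plant-independent filter requires $2\lfloor n/p\rfloor-2$ derivatives of that signal. The derivative-free realization of \cite{bosso} therefore extends to this class if and only if $p>n/2$. The lower bound does not exclude approximate reconstruction or structured families of measure zero, and we have not estimated the degree and depth needed in Algorithm~\ref{alg:filter}. Open problems include the threshold for several scheduling signals and the synthesis of scheduled gains from the filtered data.

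\end{document}
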